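\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,natbib,enumerate}

\newcommand{\tE}{\mathbb{E}}
\newcommand{\tP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\tb}{\widetilde{\boldsymbol{\beta}}}
\newcommand{\bPi}{\boldsymbol{\Pi}}

\numberwithin{equation}{section}
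\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{algorithm}{Algorithm}

\title{The Exact Optimal Subsample Size for Unbiased Ridge Regression from Row Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly how many rows are needed for unbiased ridge regression when only the row norms are known in advance. A procedure may read rows adaptively. On every dataset with the given norms, it must return an unbiased estimator of the full-sample ridge coefficient whose expected objective is at most $1+\eps$ times the minimum. For all row norms, every dimension $p\ge2$, every ridge parameter $\lambda>0$ and every $0<\eps\le1$, the smallest worst-case expected number of distinct rows read equals
$\sum_{i}\|\bx_i\|^2/(\|\bx_i\|^2+\lambda\eps)$.
A randomly stopped coordinate method with $\mathcal O(p)$ operations per update attains this value. When $p\ge n$, no procedure with the same guarantee reads any row with smaller probability on any dataset. When $p\ge3$, allowing bias saves only a vanishing fraction of the rows as $\eps\to0$ and the subsample size grows. If $\bX^\top\bX+\lambda\bI\succeq\omega\bI$ for a known $\omega\ge\lambda$, the formula with $\omega$ in place of $\lambda$ is attainable up to a factor $1+o(1)$ as $\eps\log(2\omega/\lambda)\to0$.
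\end{abstract}

\section{Introduction}\label{int}
Let $\bX=(\bx_1,\dots,\bx_n)^\top$ be an $n\times p$ design matrix and let $\by\in\mathbb R^n$ hold the responses. For $\lambda>0$, ridge regression \citep{hoerl} minimizes
\begin{equation}\label{obj}
L(\bbeta)=\|\by-\bX\bbeta\|^2+\lambda\|\bbeta\|^2,
\end{equation}
and the minimizer is $\hb=\bA^{-1}\bX^\top\by$ with $\bA=\bX^\top\bX+\lambda\bI$. A subsampling method approximates $\hb$ from a few of the rows $(\bx_i,y_i)$.

The usual way to choose subsampling probabilities is to fix a weighted estimator and minimize its asymptotic variance, see e.g., \cite{wzm}. For ridge regression, \cite{chenzhang} obtained probabilities proportional to $\sqrt{1-h_{ii}}\,\|\bx_i\|$, where $h_{ii}=\bx_i^\top\bA^{-1}\bx_i$ is the ridge leverage score \citep{alaoui}. Computing these scores exactly costs as much as the full fit, so their algorithm uses the norms $\|\bx_i\|$ alone. This raises the question of what the best method is, sampler and estimator together, when the norms are all that is known about the unread rows.

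More is known when the whole design is available and only the responses are costly. Then $\mathcal O(p/\eps)$ responses give a $(1+\eps)$-approximation to the least squares objective \citep{chenprice}, and for ridge regression $p$ can be replaced by $\sum_ih_{ii}$ \citep{devvrit}; see also \cite{gajjar}. Unbiasedness has received particular attention because averaging over subsamples removes variance but leaves the bias \citep{wgm}. Exactly unbiased estimators have been built from determinantal sampling \citep{dw,dbpm,krhee}, which uses the full design. \cite{dcmw} formulated a minimax problem for unbiased subsampling with arbitrary responses and bounded its value. Exact solutions of such problems are known for linear targets, such as the total of a bounded finite population \citep{aronow}.

Methods guided by the row norms include the randomized Kaczmarz method \citep{sv}, stochastic gradient descent with importance sampling \citep{nsw}, and the tail-averaged Kaczmarz method and its ridge version \citep{egw}. Their output is in general biased after finitely many steps. Randomized truncation removes such bias at the price of extra work or variance \citep{rheeglynn,kahale}, and \cite{jolakoski} observed that gradient flow with Poisson resetting has the ridge estimator as its stationary mean. These works give rates, upper bounds or mean identities. To our knowledge, none identifies an exactly optimal subsample size for a regression coefficient, which depends nonlinearly on the unread covariates.

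We solve this problem for unbiased ridge regression. Require $\tE\tb=\hb$ and $\tE L(\tb)\le(1+\eps)L(\hb)$ on every dataset with the given norms. For $p\ge2$ and $0<\eps\le1$, we prove that the optimal inclusion probabilities and the optimal worst-case expected subsample size are
\begin{equation}\label{opt}
\pi_i=\frac{\|\bx_i\|^2}{\|\bx_i\|^2+\lambda\eps},\qquad r^*=\sum_{i=1}^n\pi_i .
\end{equation}
This is an equality at every $n$. It uses no model for the responses, and the competitors include all adaptive samplers and nonlinear estimators. The number $\pi_i$ is what the requirement would cost if row $i$ were the only row. Thus the unknown interactions between rows can be handled without bias and without reading anything extra. The lower bound is short, and the main work is to construct an estimator that meets it.

Section~\ref{methodology} proves this result and shows that biased procedures can gain little. Section~\ref{algorithm} gives an implementation and treats designs with a known eigenvalue bound. Section~\ref{examples} works out special cases. The results are theoretical, and we report no experiments.

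\section{Methodology}\label{methodology}
\subsection{Subsampling framework}
Fix $n$, $p$, $\lambda>0$, $\eps\in(0,1]$ and the norms $\|\bx_1\|,\dots,\|\bx_n\|$. Rows with $\bx_i=\mathbf 0$ do not affect $\hb$ and need not be read, so we take all norms to be positive. Let $\mathcal D$ be the set of all datasets $(\bX,\by)$ with these norms. A \emph{procedure} knows the fixed quantities, has a random seed, and works as follows.
\begin{enumerate}[Step 1.]
\item Read rows $(\bx_i,y_i)$ one at a time. The next index and the decision to stop may depend on the seed and on all rows read so far. Let $T$ be the set of rows read.
\item Return any measurable function $\tb$ of the seed and the rows in $T$.
\end{enumerate}
The data are fixed, and expectations are over the seed. The procedure is \emph{unbiased} if $\tE\tb=\hb$ on every dataset in $\mathcal D$. Write $\|\bu\|_\bA^2=\bu^\top\bA\bu$, so that $L(\bbeta)-L(\hb)=\|\bbeta-\hb\|_\bA^2$. The procedure is \emph{$\eps$-accurate} if, on every dataset in $\mathcal D$,
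\begin{equation}\label{acc}
\tE\|\tb-\hb\|_\bA^2\le\eps L(\hb).
\end{equation}
Its \emph{subsample size} is $\sup_{\mathcal D}\tE|T|$. We first find how often each row must be read, and then construct an estimator that reads it no more often.

Throughout, $\be_i$ is the $i$th coordinate vector of $\mathbb R^n$ and
$$
\kappa_i=\|\bx_i\|^2/\lambda,\quad \bM=\bI+\bX\bX^\top/\lambda,\quad \bS=\bA^{-1}\bX^\top,\quad \bH=\bX\bS .
$$
Direct multiplication gives
\begin{equation}\label{ident}
\bS\bM=\bX^\top/\lambda,\quad \bS^\top\bA\bS=\bH=\bI-\bM^{-1},\quad L(\hb)=\by^\top\bM^{-1}\by .
\end{equation}
Since $\bA\succeq\lambda\bI+\bx_i\bx_i^\top$, the diagonal elements of $\bH$ satisfy
\begin{equation}\label{lev}
h_{ii}\le\bar h_i:=\kappa_i/(1+\kappa_i).
\end{equation}

\subsection{Necessary inclusion probabilities}
An unread row might point in the direction that the other rows determine least well, and it might carry a large response. The following lemma turns this into a bound by a two-point argument of the kind used in survey sampling.

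\begin{lemma}\label{lower}
Fix a dataset in $\mathcal D$ and a nonempty set $B$ of rows. Let $s_B=\sum_{i\in B}\|\bx_i\|^2$, and let $\omega_B$ be the smallest eigenvalue of $\bA_{-B}=\lambda\bI+\sum_{j\notin B}\bx_j\bx_j^\top$. On this dataset, every $\eps$-accurate procedure satisfies
\begin{equation}\label{lowb}
\tP(T\cap B\ne\emptyset)\ge1-\eps\omega_B/s_B .
\end{equation}
If the procedure is also unbiased, then
\begin{equation}\label{lowu}
\tP(T\cap B\ne\emptyset)\ge s_B/(s_B+\eps\omega_B).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bu$ be a unit eigenvector of $\bA_{-B}$ for $\omega_B$, and let $t>0$. Form two datasets in $\mathcal D$ by replacing every row $i\in B$ with $(\|\bx_i\|\bu,\pm t\|\bx_i\|)$. They share the matrix $\bA'=\bA_{-B}+s_B\bu\bu^\top$. Their ridge estimators satisfy
$$
\bd:=\frac{\hb_+-\hb_-}{2}=\frac{s_Bt}{s_B+\omega_B}\bu,\qquad \|\bd\|_{\bA'}^2=\frac{s_B^2t^2}{s_B+\omega_B}.
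$$
The minimal objective is a quadratic form in the responses. Its average over the two datasets is $L_0+t^2s_B\omega_B/(s_B+\omega_B)$, where $L_0$ does not depend on $t$.

Run the procedure with the same seed on the original dataset and on both modifications. The three runs agree until a row of $B$ is first read. Hence the event $\{T\cap B\neq\emptyset\}$ is the same in all three. Let $q$ be its probability. The vector $\bD=(\tb_+-\tb_-)/2$ vanishes off this event. By convexity and \eqref{acc},
\begin{equation}\label{two}
\tE\|\bD-\bd\|_{\bA'}^2\le\eps L_0+\frac{\eps\omega_B}{s_B}\|\bd\|_{\bA'}^2 .
\end{equation}
The left side is at least $(1-q)\|\bd\|_{\bA'}^2$, and letting $t\to\infty$ gives \eqref{lowb}. If the procedure is unbiased, then $\tE\bD=\bd$, and the Cauchy--Schwarz inequality gives $\|\bd\|_{\bA'}^2\le q\,\tE\|\bD\|_{\bA'}^2$. So $q>0$, and the left side of \eqref{two} is at least $(1/q-1)\|\bd\|_{\bA'}^2$. Letting $t\to\infty$ gives \eqref{lowu}.
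\end{proof}

If the rows other than $i$ do not span $\mathbb R^p$, then $\omega_{\{i\}}=\lambda$, and \eqref{lowu} says that $\tP(i\in T)\ge\pi_i$.

\subsection{Optimal subsampling}\label{construction}
We draw the subsample in continuous time. For $t\ge0$, define
\begin{equation}\label{funs}
G(t)=\frac1{1-\eps+\eps e^t},\qquad c(t)=\eps e^tG(t),\qquad \rho_i(t)=\frac{\kappa_i(1+\kappa_i)}{\kappa_i+c(t)} .
\end{equation}
Then $G(0)=1$, $c(0)=\eps\le c(t)\le1$, and
\begin{equation}\label{ode}
G'=-cG,\qquad c'=c(1-c).
\end{equation}
Draw a horizon $\tau$ with $\tP(\tau>t)=G(t)$, so that its hazard rate is $c(t)$. Row $i$ is \emph{visited} at the points of a Poisson process with intensity $\rho_i(t)$. The $n$ processes and $\tau$ are independent. The subsample $T$ consists of the rows visited before $\tau$, and its law depends on the data only through the norms.

\begin{lemma}\label{inclusion}
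For this subsample, $\tP(i\in T)=\pi_i$. The expected number of visits to row $i$ before $\tau$ is at most $\kappa_i/\eps$.
\end{lemma}

\begin{proof}
Put $F(t)=\exp(-\int_0^t\rho_i)$ and $u=c/(\kappa_i+c)$. By \eqref{funs} and \eqref{ode},
$$
u'=\frac{\kappa_ic(1-c)}{(\kappa_i+c)^2}=(c+\rho_i)u-c .
$$
Hence $(GFu)'=-cGF$, and
$$
\tP(i\notin T)=\int_0^\infty cGF\,dt=u(0)=\frac{\eps}{\kappa_i+\eps}=1-\pi_i .
$$
Since $c\le1$, we have $\rho_i\le\kappa_i/c$. The expected number of visits is therefore $\int_0^\infty G\rho_i\,dt\le\kappa_i\int_0^\infty\eps^{-1}e^{-t}\,dt=\kappa_i/\eps$.
\end{proof}

The estimator is built from a coefficient vector $\bb(t)\in\mathbb R^p$ and a working residual $\bz(t)\in\mathbb R^n$, with $\bb(0)=\mathbf 0$ and $\bz(0)=\by$. Put $J_i(t)=c(t)/\kappa_i$. Between visits, $\bb$ is constant and
\begin{equation}\label{flow}
z_j'=(c-\rho_jJ_j)z_j=-\frac{c(1-c)}{\kappa_j+c}\,z_j,\qquad j=1,\dots,n.
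\end{equation}
Equivalently, $(\kappa_j+c)z_j$ is constant between visits. At a visit to row $i$, set
\begin{equation}\label{jump}
a=\frac{(1+J_i)z_i}{1+\kappa_i},\qquad \bb\leftarrow\bb+\frac{a\bx_i}{\lambda},\qquad \bz\leftarrow\bz+J_iz_i\be_i-a\bM\be_i .
\end{equation}
The estimator is $\tb=\bb(\tau)$. Up to time $\tau$, the updates of $\bb$ and $(z_j)_{j\in T}$ involve only rows in $T$. The other coordinates of $\bz$ are needed only in the analysis, so this is a procedure in our framework.

A visit first inflates $z_i$ by the factor $1+J_i$. It then sets $z_i$ to zero by a Gauss--Seidel step for the matrix $\bM$, which is the step of dual coordinate ascent \citep{ssz}. The random horizon is a form of randomized truncation \citep{rheeglynn}, and Poisson clocks were used to analyze iterative methods by \cite{even}. The flow \eqref{flow} compensates in the mean for both the inflation and the truncation. The functions \eqref{funs} are chosen so that the progress of the Gauss--Seidel steps also pays for all the variance that these two operations create.

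\begin{theorem}\label{upper}
For every dataset, every $\lambda>0$ and every $0<\eps\le1$, the estimator $\tb=\bb(\tau)$ satisfies
$$
\tE\tb=\hb,\qquad \tE L(\tb)\le(1+\eps)L(\hb).
$$
\end{theorem}

\begin{proof}
Let $\Phi(\bz)=\bz^\top\bM^{-1}\bz$, and define
$$
\bY_t=\bb(t\wedge\tau)+1\{t<\tau\}\,\bS\bz(t),\qquad V_t=1\{t<\tau\}\,c(t)\,\Phi(\bz(t)).
$$
Then $\bY_0=\hb$ and $V_0=\eps L(\hb)$, and $\bY_t=\tb$ for $t\ge\tau$.

The \emph{drift} of a function of the state is its time derivative between jumps plus the sum, over possible jumps, of the rate times the increment. Before $\tau$, the possible jumps are a visit to row $i$, at rate $\rho_i$, and stopping, at rate $c$. After $\tau$, all drifts below are zero. By Dynkin's formula \citep{davis}, a function of the state minus the integral of its drift is a martingale, provided the terms are integrable. They are integrable here. Indeed, the rates are bounded, and the flow and the jumps are linear with bounded coefficients. On a bounded time interval the state is thus at most $C^{N+1}$, where $C$ is a constant and the number $N$ of visits is Poisson, so all its moments are finite. We compute three drifts on $\{t<\tau\}$.

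First consider $\bY$. By \eqref{ident}, $\bS\bM\be_i=\bx_i/\lambda$. The two terms containing $a$ in \eqref{jump} therefore cancel, and a visit to row $i$ changes $\bY$ by $J_iz_i\bS\be_i$. Stopping changes $\bY$ by $-\bS\bz$. The drift is
$$
\sum_i(c-\rho_iJ_i)z_i\bS\be_i+\sum_i\rho_iJ_iz_i\bS\be_i-c\,\bS\bz=\mathbf 0,
$$
so $\bY$ is a martingale.

It follows that the drift of $\|\bY-\hb\|_\bA^2$ is the sum of the rates times the squared jumps. Since $\bS^\top\bA\bS=\bH$, this is
\begin{equation}\label{d1}
c\,\bz^\top\bH\bz+\sum_i\rho_iJ_i^2h_{ii}z_i^2 .
\end{equation}

Next consider $V$. At a visit to row $i$, write $\bz^*=\bz+J_iz_i\be_i$. As $M_{ii}=1+\kappa_i$, we have $a=z_i^*/M_{ii}$ and $\Phi(\bz^*-a\bM\be_i)=\Phi(\bz^*)-(z_i^*)^2/M_{ii}$. Using $(\bM^{-1})_{ii}=1-h_{ii}$, the visit changes $\Phi$ by
$$
2J_iz_i(\bM^{-1}\bz)_i+\left\{J_i^2(1-h_{ii})-\frac{(1+J_i)^2}{1+\kappa_i}\right\}z_i^2 .
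$$
Between visits, $\Phi'=2c\Phi-2\sum_i\rho_iJ_iz_i(\bM^{-1}\bz)_i$. Stopping changes $V$ by $-c\Phi$. In the drift of $V$, the terms containing $(\bM^{-1}\bz)_i$ cancel, and the coefficient of $\Phi$ is $c'+2c^2-c^2=c$ by \eqref{ode}. The drift of $V$ is thus
\begin{equation}\label{d2}
c\,\bz^\top\bM^{-1}\bz+c\sum_i\rho_i\left\{J_i^2(1-h_{ii})-\frac{(1+J_i)^2}{1+\kappa_i}\right\}z_i^2 .
\end{equation}

Because $\bH+\bM^{-1}=\bI$, all off-diagonal terms disappear from the sum of \eqref{d1} and \eqref{d2}. The sum is
\begin{equation}\label{d3}
\sum_i\left[c+\rho_iJ_i^2\{c+(1-c)h_{ii}\}-\frac{c\rho_i(1+J_i)^2}{1+\kappa_i}\right]z_i^2 .
\end{equation}
Now $c+(1-c)\bar h_i=(\kappa_i+c)/(1+\kappa_i)=\kappa_i/\rho_i$, and $1+J_i=(\kappa_i+c)/\kappa_i$. Hence
$$
\rho_iJ_i^2\{c+(1-c)\bar h_i\}=\frac{c^2}{\kappa_i},\qquad \frac{c\rho_i(1+J_i)^2}{1+\kappa_i}=c+\frac{c^2}{\kappa_i}.
$$
So the $i$th bracket in \eqref{d3} vanishes when $h_{ii}=\bar h_i$, and \eqref{d3} equals
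\begin{equation}\label{d4}
-(1-c)\sum_i\rho_iJ_i^2(\bar h_i-h_{ii})z_i^2 .
\end{equation}
This is nonpositive by \eqref{lev} and $c\le1$. Consequently, for every $t$,
\begin{equation}\label{energy}
\tE\|\bY_t-\hb\|_\bA^2+\tE V_t\le\eps L(\hb).
\end{equation}
As $V_t\ge0$, the martingale $\bY$ is bounded in $L^2$. As $\tau<\infty$ almost surely, it converges to $\tb$ almost surely and in $L^2$. Therefore $\tE\tb=\bY_0=\hb$, and \eqref{energy} gives \eqref{acc}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $p\ge2$, $\lambda>0$ and $0<\eps\le1$, and let the row norms be arbitrary.
\begin{enumerate}
\item The minimum subsample size over all unbiased $\eps$-accurate procedures is
$$r^*=\sum_{i=1}^n\frac{\|\bx_i\|^2}{\|\bx_i\|^2+\lambda\eps}.$$
The procedure of Theorem~\ref{upper} attains it, with $\tP(i\in T)=\pi_i$ on every dataset.
\item Every unbiased $\eps$-accurate procedure has $\tP(i\in T)\ge\pi_i$ for all $i$ on each dataset with $\operatorname{rank}(\bX)<p$. If $p\ge n$, this holds on every dataset.
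\end{enumerate}
\end{theorem}

\begin{proof}
If $\operatorname{rank}(\bX)<p$ or $p\ge n$, then $\omega_{\{i\}}=\lambda$ for all $i$, and \eqref{lowu} proves the second statement. Since $p\ge2$, it applies to a dataset whose covariate vectors are all parallel. Every unbiased $\eps$-accurate procedure therefore has subsample size at least $r^*$. Lemma~\ref{inclusion} and Theorem~\ref{upper} give equality.
\end{proof}

The same procedure is nearly optimal for the mean squared error of the coefficient, the measure used by \cite{chenzhang}. Since $\bA\succeq\lambda\bI$, it satisfies
\begin{equation}\label{mse}
\tE\|\tb-\hb\|^2\le\eps L(\hb)/\lambda .
\end{equation}
Suppose that an unbiased procedure satisfies only \eqref{mse} on $\mathcal D$. On a dataset with $\operatorname{rank}(\bX)<p$, the proof of Lemma~\ref{lower} with $B=\{i\}$ and with $\lambda\|\cdot\|^2$ in place of $\|\cdot\|_{\bA'}^2$ gives $1/q-1\le\eps(1+1/\kappa_i)$. Thus $q\ge\pi_i/(1+\eps)$, and for $p\ge2$ the optimal size under \eqref{mse} lies between $r^*/(1+\eps)$ and $r^*$.

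Measuring the size in expectation is unavoidable, as the next result shows.

\begin{proposition}\label{cap}
If $p\ge2$, every unbiased procedure reads all $n$ rows with positive probability on some dataset in $\mathcal D$.
\end{proposition}

\begin{proof}
Let $\bu_1,\bu_2$ be orthonormal. For $\xi\in\{0,1\}^n$, let row $i$ be $(\|\bx_i\|\bu_1,\|\bx_i\|)$ if $\xi_i=1$ and $(\|\bx_i\|\bu_2,0)$ otherwise. Then $\bu_1^\top\hb=1-(1+\sum_i\xi_i\kappa_i)^{-1}$, and
$$
\sum_\xi(-1)^{\sum_i\xi_i}\,\bu_1^\top\hb=-\int_0^\infty e^{-t}\prod_i(1-e^{-\kappa_it})\,dt\ne0 .
$$
Suppose that $|T|<n$ almost surely on these $2^n$ datasets. For almost every seed, the procedure then partitions $\{0,1\}^n$ into subcubes of positive dimension on which its output is constant. The alternating sum of $\bu_1^\top\tb$ is zero, which contradicts unbiasedness.
\end{proof}

\subsection{Biased estimators}
A biased estimator can need fewer rows. For instance, $\tb=\mathbf 0$ is $\eps$-accurate when $\sum_i\kappa_i\le\eps$. The relative saving vanishes, however, when $\eps\to0$ and $r^*\to\infty$.

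\begin{theorem}\label{biased}
Let $\lambda>0$ and $0<\eps\le1$. Every $\eps$-accurate procedure, biased or not, has subsample size
\begin{enumerate}
\item at least $(r^*-2)/6$ if $p\ge2$;
\item at least $(1-8\eps^{1/4})r^*-2\sqrt{r^*}$ if $p\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
By rescaling $\bX$, assume that $\lambda=1$. For the first statement, group the rows greedily into disjoint sets $B$ with $2\le\sum_{i\in B}\pi_i<3$, leaving a remainder whose sum is less than $2$. There are at least $(r^*-2)/3$ such sets. Each has $s_B\ge2\eps$, because $\kappa_i\ge\eps\pi_i$. On a dataset of rank one, \eqref{lowb} shows that $T$ meets each set with probability at least $1/2$.

For the second statement, let $\mathcal L=\{i:\kappa_i\le\eps^{3/4}\}$ and $R=\sum_{i\in\mathcal L}\pi_i$. On every dataset of rank at most two, \eqref{lowb} gives $\tP(i\in T)\ge1-\eps^{1/4}\ge(1-\eps^{1/4})\pi_i$ for $i\notin\mathcal L$. It suffices to find a random dataset of rank at most two for which, averaging also over the data,
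\begin{equation}\label{light}
\tE|T\cap\mathcal L|\ge(1-8\eps^{1/4})R-2\sqrt R .
\end{equation}
This is trivial if $R<1$. Otherwise put $m=\min(R,\eps^{-1/2})\ge1$, $\alpha=m/R$ and $\sigma^2=m^{-1/2}$.

Include each $i\in\mathcal L$ in a set $B$ independently with probability $\alpha$. Independently draw $\Theta\sim N(0,\sigma^2)$ and $\zeta_1,\dots,\zeta_n\sim N(0,1)$. With $\bu_1,\bu_2$ orthonormal, set
$$
(\bx_i,y_i)=\begin{cases}\big(\sqrt{\kappa_i}\,\bu_1,\ \pi_i\{\zeta_i+(1-\pi_i)\Theta\}/\sqrt{\kappa_i}\big),&i\in B,\\ \big(\sqrt{\kappa_i}\,\bu_2,\ 0\big),&i\notin B.\end{cases}
$$
The event $\{i\in T\}$ is determined by the seed and the rows other than $i$, so it is independent of $\{i\in B\}$. Hence $\tE|T\cap B|=\alpha\,\tE|T\cap\mathcal L|$.

Let $W=\sum_{i\in B}\sqrt{\kappa_i}\,y_i=(1+s_B)\bu_1^\top\hb$, $\widetilde W=(1+s_B)\bu_1^\top\tb$ and $U=\sum_{i\in B}\pi_i(1-\pi_i)$. From \eqref{acc}, $L(\hb)\le\|\by\|^2$ and $\eps\pi_i^2/\kappa_i=\pi_i(1-\pi_i)$, we obtain
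\begin{equation}\label{up}
\tE\{(\widetilde W-W)^2\mid B\}\le(1+s_B)(1+\sigma^2)U .
\end{equation}

Now condition on $B$, the seed and the rows read. The procedure's choices depend only on the seed and on values already read, so the posterior is the same as for a set $T$ fixed in advance. Under it, $\Theta$ is normal with precision $\mathcal I=\sigma^{-2}+\sum_{i\in T\cap B}(1-\pi_i)^2$, and the unread $\zeta_i$ remain independent standard normal variables. By $x^2/\mathcal I\ge2x-\mathcal I$ and $2\pi_i-\pi_i^2+(1-\pi_i)^2=1$, the posterior variance of $W$ is
$$
\sum_{i\in B\setminus T}\pi_i^2+\frac1{\mathcal I}\Big\{\sum_{i\in B\setminus T}\pi_i(1-\pi_i)\Big\}^2\ \ge\ \sum_{i\in B}\pi_i+U-|T\cap B|-\sigma^{-2}.
$$
Its mean given $B$ is at most the left side of \eqref{up}. Since $\sigma^2\le1$, averaging over $B$ gives
$$
\tE|T\cap B|\ge m-\sigma^{-2}-\sigma^2\tE U-2\tE(s_BU).
$$
Here $\tE U\le m$ and $\tE s_B=\alpha\sum_{i\in\mathcal L}\pi_i(\kappa_i+\eps)\le2\eps^{3/4}m\le2\eps^{1/4}$. As $\kappa_i(1-\pi_i)\le\eps$,
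$$
\tE(s_BU)\le\tE s_B\,\tE U+\alpha\sum_{i\in\mathcal L}\kappa_i\pi_i(1-\pi_i)\le3\eps^{1/4}m .
$$
Thus $\tE|T\cap B|\ge m(1-6\eps^{1/4}-2m^{-1/2})$. Dividing by $\alpha$ and using $m^{-1/2}\le\eps^{1/4}+R^{-1/2}$ proves \eqref{light}.
\end{proof}

\section{Algorithm}\label{algorithm}
\subsection{Implementation}
Neither $\bM$ nor $\bz$ has to be stored. Two vectors in $\mathbb R^p$ and one scalar for each selected row are enough. The visits are generated by thinning, using $\rho_i\le\kappa_i/c$. Write $\kappa=\sum_i\kappa_i=\|\bX\|_F^2/\lambda$.

\begin{algorithm}\label{alg}
Unbiased Ridge Regression with Optimal Inclusion Probabilities
\begin{enumerate}[Step 1.]
\item Draw $\tau$ with $\tP(\tau>t)=G(t)$, and draw a Poisson process on $[0,\tau]$ with intensity $\kappa/c(t)$. Give each point $t$ an independent index $i$, chosen with probability $\kappa_i/\kappa$. Keep the pair $(t,i)$ with probability $c(t)(1+\kappa_i)/\{\kappa_i+c(t)\}$.
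\item Start from $\bb=\bg=\mathbf 0$ and $d_1=\dots=d_n=0$. For each kept pair $(t,i)$, in increasing order of $t$, compute
\begin{gather*}
a=\frac{(\kappa_i+\eps)y_i-\bx_i^\top(\kappa_i\bb+\bg)-d_i}{\kappa_i(1+\kappa_i)},\\
\bb\leftarrow\bb+a\bx_i/\lambda,\qquad \bg\leftarrow\bg+c(t)a\bx_i/\lambda,\qquad d_i\leftarrow d_i+\kappa_i\{1-c(t)\}a .
\end{gather*}
Return $\tb=\bb$.
\end{enumerate}
\end{algorithm}

The algorithm computes the estimator of Theorem~\ref{upper} because it maintains
$$
\{\kappa_j+c(t)\}z_j(t)=(\kappa_j+\eps)y_j-\bx_j^\top(\kappa_j\bb+\bg)-d_j,\qquad j=1,\dots,n .
$$
Both sides agree at $t=0$ and are constant between visits. At a visit to row $i$, the value of $a$ is then the one in \eqref{jump}. Both sides decrease by $(\kappa_j+c)a\,\bx_j^\top\bx_i/\lambda$ for $j\ne i$, and both become zero for $j=i$.

The expected number of points in Step~1 is $\kappa\int_0^\infty (G/c)\,dt=\kappa/\eps$, and each update takes $\mathcal O(p)$ operations. Given $\tau$, the number of points is Poisson with mean at most $\kappa(1/\eps+\tau)$, and $\tau\le\log\{1/(\eps\delta)\}$ with probability at least $1-\delta$. A row may be visited repeatedly. Theorem~\ref{main} concerns the number of distinct rows, and we do not claim that the operation count is optimal.

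\subsection{Well-conditioned designs}
If $\lambda\eps$ is small relative to the squared row norms, then $r^*$ is close to $n$. When $n\gg p$, however, one may know that $\bA\succeq\omega\bI$ for some $\omega$ much larger than $\lambda$. Let $\mathcal D_\omega\subseteq\mathcal D$ be the set of such datasets, assumed nonempty, and put
$$
\pi_i^\omega=\frac{\|\bx_i\|^2}{\|\bx_i\|^2+\omega\eps}.
$$
On this class our result is asymptotic rather than exact. It uses Newton steps in which the gradient is estimated as in \cite{ht}, and the inverse of $\bA$ by a stochastic Neumann series \citep{abh} with a random truncation.

\begin{lemma}\label{solver}
Suppose that $\bA\succeq\omega\bI$. Given $\bg\in\mathbb R^p$, one can compute $\widehat\bu$ with $\tE\widehat\bu=\bu:=\bA^{-1}\bg$ and $\tE\|\widehat\bu-\bu\|_\bA^2\le4\|\bu\|_\bA^2$, reading row $i$ with probability at most $2\|\bx_i\|^2/\omega$.
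\end{lemma}

\begin{proof}
Let $s=\|\bX\|_F^2+\lambda\ge\omega$ and $\gamma=1-\omega/(2s)$. Let $\bP_1,\bP_2,\dots$ be independent projections, equal to $\bx_i\bx_i^\top/\|\bx_i\|^2$ with probability $\|\bx_i\|^2/s$ and to $\bI$ with probability $\lambda/s$. Thus $\tE\bP_k=\bA/s$. Put $\bPi_0=\bI$ and $\bPi_k=(\bI-\bP_1)\cdots(\bI-\bP_k)$. Let $N$ be the number of initial successes in an independent Bernoulli$(\gamma)$ sequence $\chi_1,\chi_2,\dots$, and define
$$
\widehat\bu=s^{-1}\sum_{k=0}^N\gamma^{-k}\bPi_k\bg .
$$
Since $\tE N\le2s/\omega$, the bound on the reading probability holds. Telescoping gives
$$
\widehat\bu-\bu=\sum_{k\ge0}1\{N\ge k\}\gamma^{-k}\bPi_k\bw_{k+1},\qquad \bw_k=\frac{\chi_k}{\gamma}(\bI-\bP_k)\bu-\Big(\bI-\frac{\bA}s\Big)\bu .
$$
The summands are martingale differences. Using $\gamma^{-1}-1\le\omega/s$,
$$
\tE\|\bw_k\|^2\le\gamma^{-1}\big(\|\bu\|^2-\|\bu\|_\bA^2/s\big)-\|\bu\|^2+2\|\bu\|_\bA^2/s\le2\|\bu\|_\bA^2/s .
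$$
For a fixed vector $\bw$, let $a_k=\tE\|\bPi_k\bw\|^2$. Reversing the order of the factors does not change the law of $\bPi_k$, so $s(a_k-a_{k+1})=\tE\|\bPi_k\bw\|_\bA^2\ge\omega a_k$. Hence $a_k\le(2\gamma-1)^ka_0$, and
$$
\sum_{k\ge0}\gamma^{-k}\tE\|\bPi_k\bw\|_\bA^2=s\Big\{a_0+(1-\gamma)\sum_{k\ge1}\gamma^{-k}a_k\Big\}\le2s\|\bw\|^2 .
$$
The variables $1\{N\ge k\}$, $\bPi_k$ and $\bw_{k+1}$ are independent, and $\tP(N\ge k)=\gamma^k$. The expected squared $\bA$-norms of the martingale differences therefore sum to at most $2s\,\tE\|\bw_1\|^2\le4\|\bu\|_\bA^2$. This proves both the variance bound and unbiasedness.
\end{proof}

\begin{theorem}\label{cond}
Let $\omega\ge\lambda>0$ and $0<\eps\le1$.
\begin{enumerate}
\item There is a procedure that is unbiased and $\eps$-accurate on $\mathcal D_\omega$ and has
$$\tP(i\in T)\le(1+\eta+\sqrt\eta)\,\pi_i^\omega,\qquad \eta=C\{\eps^{1/3}+\eps\log(\omega/\lambda)\},$$
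where $C$ is an absolute constant.
\item Suppose that $p\ge2$, $\max_i\|\bx_i\|^2\le\theta\omega$ and $\sum_i\|\bx_i\|^2\ge p(1+2\theta)\omega$. Then there is a dataset in $\mathcal D_\omega$ on which every procedure that is unbiased and $\eps$-accurate on $\mathcal D_\omega$ has $\tP(i\in T)\ge\pi_i^\omega/(1+2\theta)$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $k_i=\|\bx_i\|^2/\omega$. A stage with parameters $(v,\delta)$ maps an estimate $\bbeta_0$ to $\bbeta_1$, using fresh randomness. Draw independent Bernoulli variables $\xi_i$ with means $q_i=k_i/(k_i+v)$, and set
$$
\bg=\sum_i\xi_iq_i^{-1}\bx_i(y_i-\bx_i^\top\bbeta_0)-\lambda\bbeta_0 .
$$
Let $\bbeta_1$ be $\bbeta_0$ plus the average of $\lceil4/\delta\rceil$ independent estimates of $\bA^{-1}\bg$ from Lemma~\ref{solver}. The stage reads row $i$ with probability at most $q_i+2\lceil4/\delta\rceil k_i$.

Given $\bbeta_0$, the vector $\bA^{-1}\bg$ has mean $\hb-\bbeta_0$. Its variance in the $\bA$-norm is $\sum_i(v/k_i)h_{ii}(y_i-\bx_i^\top\bbeta_0)^2\le vL(\bbeta_0)$, because $h_{ii}\le k_i$. Hence $\bbeta_1$ is unbiased. If $\bbeta_0$ satisfies \eqref{acc} with $\eps_0$ in place of $\eps$, then $\bbeta_1$ satisfies it with
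\begin{equation}\label{rec}
\eps_1=v(1+\delta)(1+\eps_0)+\delta\eps_0 .
\end{equation}

Start from Algorithm~\ref{alg}, run with ridge parameter $\omega$ and accuracy $1$. It reads row $i$ with probability at most $k_i$. The objective with parameter $\omega$ lies between $L$ and $(\omega/\lambda)L$, so we may take $\eps_0=2\omega/\lambda$. A stage with $v=\delta=1/6$ gives $\eps_1\le1/4+\eps_0/2$, and $\lceil\log_2(4\omega/\lambda)\rceil$ such stages reach accuracy $1$. Now let $\delta=\eps^{2/3}/4$. One stage with $v=\delta$ reaches accuracy $4\delta$. A last stage with $v=(\eps-4\delta^2)/\{(1+\delta)(1+4\delta)\}$ reaches accuracy $\eps$ by \eqref{rec}.

In the last stage, $q_i\le\pi_i^\omega+k_i(1/v-1/\eps)$ and $1/v-1/\eps=\mathcal O(\eps^{-2/3})$. Summing over the stages gives $\tP(i\in T)\le\min(1,\pi_i^\omega+\eta x)$, where $x=k_i/\eps$. Dividing by $\pi_i^\omega=x/(1+x)$ gives $1+\min\{1/x,\eta(1+x)\}\le1+\eta+\sqrt\eta$.

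For the second statement, place the covariate vectors one at a time on the coordinate axes. Move on from axis $j<p$ as soon as $A_{jj}\ge(1+\theta)\omega$, and place the remaining vectors on axis $p$. The assumptions ensure that $\bA\succeq(1+\theta)\omega\bI$ and $A_{11}\le(1+2\theta)\omega$. Hence $\omega\le\omega_{\{i\}}\le(1+2\theta)\omega$ for every $i$. For $B=\{i\}$, the modified datasets in the proof of Lemma~\ref{lower} lie in $\mathcal D_\omega$, so \eqref{lowu} applies and gives the claim.
\end{proof}

For example, suppose that the columns are standardized, so that $\|\bX\|_F^2=np$, and that $\bX^\top\bX\succeq\mu n\bI$. Taking $\omega=\lambda+\mu n$ gives $\sum_i\pi_i^\omega\le p/(\mu\eps)$.

\section{Examples}\label{examples}
\begin{enumerate}[{Case} 1.]
\item \emph{Randomized Kaczmarz.} For $\eps=1$ we have $c\equiv1$, and Algorithm~\ref{alg} reduces to
$$\bb\leftarrow\bb+\bx_i(y_i-\bx_i^\top\bb)/\|\bx_i\|^2 .$$
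This is the method of \cite{sv}, started at zero and stopped after a geometric number of steps with mean $\|\bX\|_F^2/\lambda$. By Theorem~\ref{main}, it is an exactly optimal unbiased procedure at $\eps=1$ when $p\ge2$. Here \eqref{d4} vanishes, so \eqref{energy} is an equality. Each step increases $\|\bb\|^2$ by at most $\max_iy_i^2/\|\bx_i\|^2$, and $\bz=\by-\bX\bb$, so $\tE V_t=\mathcal O\{(1+t)e^{-t}\}$. Therefore, on every dataset,
$$\tE\tb=\hb,\qquad \tE L(\tb)=2L(\hb).$$

\item \emph{Orthogonal covariate vectors.} Only the first visit to a row changes $\bb$, and
$$\tb=\sum_{i\in T}\frac{\bx_iy_i}{\pi_i(\lambda+\|\bx_i\|^2)}.$$
For $\eps<1$, this vector minimizes $\sum_{i\in T}\pi_i^{-1}(y_i-\bx_i^\top\bbeta)^2+\widetilde\lambda\|\bbeta\|^2$ with $\widetilde\lambda=(1-\eps)\lambda$. On such data the optimal estimator has the weighted form studied by \cite{chenzhang}, with a reduced ridge parameter for the subsample.

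\item \emph{Equal norms.} If $\|\bx_i\|=1$ and $\lambda=n\lambda_0$, then $r^*=(\lambda_0\eps+1/n)^{-1}$ in every dimension $p\ge2$. Algorithm~\ref{alg} can be run from inner products alone. It therefore gives an unbiased $\eps$-accurate estimator of a kernel ridge regression fit from $r^*$ observations on average, for any kernel with unit diagonal.

\item \emph{Unequal norms.} Let $n,p\ge2$, $\kappa_1=2\eps$ and $\kappa_i=\eps/(n-1)$ for $i>1$, so that $r^*<2$. By \eqref{lowb}, on a dataset of rank one, every $\eps$-accurate procedure reads row $1$ with probability at least $1/2$. A single draw with probabilities proportional to $\|\bx_i\|$ selects that row with probability $\sqrt2/(\sqrt2+\sqrt{n-1})$. At least $\sqrt{n/8}$ such draws are needed, whatever the estimator. Those probabilities were proposed for an asymptotic criterion averaged over homoscedastic errors. Under the worst-case criterion \eqref{acc}, they can lose a factor of order $\sqrt n$.
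\end{enumerate}

\end{document}
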